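\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title[Gradient iteration with controlled volatility]{Gradient iteration for exit-time games on the half-line with controlled volatility and random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider finite-horizon exit-time problems on the half-line in which the volatility of a scalar state is controlled, possibly by two opposing players, and the coefficients are adapted to a Brownian motion of any dimension. The Hamilton--Jacobi--Bellman--Isaacs equation is then a fully nonlinear, non-convex backward stochastic PDE. We assume that the Hamiltonian is Lipschitz and uniformly superparabolic, the terminal reward is bounded and Lipschitz, and the exit reward has bounded drift. We prove that the gradient iteration with a sufficiently large constant reference volatility converges uniformly and geometrically. Its limit is a classical solution, of class $\mathcal C^2$ in the state for almost every time and outcome. Neither the range of the volatility nor the horizon has to be small. For a deterministic Hamiltonian Lipschitz in time and deterministic rewards, the exit reward being $\mathcal C^{1,1}$, the gradients also converge uniformly and geometrically on the whole domain, and so do the second derivatives multiplied by $\sqrt{T-t}$. Finally, the solution is the value of the associated game in sampled feedback strategies, and the iterates give nearly optimal strategies.
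\end{abstract}

\maketitle

\section{Introduction}

An insurer who decides how much risk to retain and how much to invest acts on the volatility of the surplus, and does so only until ruin. If the model is uncertain, an opponent acts on the surplus too. If the market has stochastic volatility or memory, the coefficients are random. Similar exit-time problems on the half-line describe default and extinction. Two things are wanted from the dynamic programming equation of such a problem: a solution smooth enough to define a feedback, and a procedure which computes this solution together with the derivatives entering the feedback.

Zawisza \cite{Z} obtained both for a controlled drift and deterministic coefficients. He showed that the gradient iteration, which solves one fixed linear equation repeatedly, is a contraction in a time-weighted norm of Bielecki's type \cite{Bielecki}. He also pointed out that his method is confined to semilinear equations. Indeed, a time weight makes lower order terms small but does nothing for the second derivative, which enters the nonlinearity as soon as the volatility is controlled. With random coefficients the equation becomes the backward stochastic PDE of Peng \cite{Peng}, and the derivative of its martingale part is another term of top order.

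We show that for a scalar state the iteration converges in spite of both terms. The Hamiltonian is assumed to be Lipschitz and uniformly superparabolic. In a control problem the latter means that the state always carries some noise independent of the coefficients. We do not assume convexity, smallness of the range of the volatility, continuity in time or in the Brownian path, or any condition on the expected exit time.

\begin{enumerate}
\item For a large enough reference volatility the iterates converge geometrically, uniformly in $(x,t,\omega)$, to a classical solution of the stochastic Isaacs equation (Theorem \ref{main}). The constants do not depend on the number of Brownian factors.
\item For deterministic data with some regularity in time, the first and second derivatives converge geometrically on the whole domain, the second with the weight $\sqrt{T-t}$ (Theorem \ref{det}). In this case the rate for the values and the threshold for the reference volatility are sharp (Remark \ref{sharp}).
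\item The solution is the value of the game in which the players use sampled feedback and the minimizer sees the current action of the maximizer. The feedback read off from the $n$th iterate is optimal up to an exponentially small error and a sampling error (Theorem \ref{game}).
\end{enumerate}

The results have the following limits. In the random case the second derivative is continuous in $x$ for almost every $(t,\omega)$, and our pointwise estimates for the convergence of derivatives carry a weight vanishing on the parabolic boundary. Theorem \ref{det} needs one more derivative of the exit reward than \cite{Z} does, and our Lipschitz conditions are global where those of \cite{Z} are partly local.

The method has well-known ancestors. Solving a deterministic equation by comparing it in $L^2$ with a fixed operator is the idea of Cordes and Campanato \cite{Campanato}; see Smears and S\"uli \cite{SS} for parabolic Bellman equations. It is known that this needs no smallness in one space variable (see e.g.\ \cite[Lemma 3.1]{Miao}), and the classical solvability of deterministic non-convex equations in one space variable goes back to Kruzhkov \cite{Kruzhkov}. Second order estimates for linear backward equations in domains are due to Du and Tang \cite{DT}. We add two observations. First, the It\^o correction in the energy identity for the gradient supplies exactly the square which turns superparabolicity into a contraction. Second, the same contraction acts on difference quotients of the iterates, so that all iterates have one more derivative, with a common bound.

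The closest results on iterative methods are as follows. Kerimkulov, \v Si\v ska and Szpruch \cite{KSS} prove exponential convergence of gradient and policy iteration for a controlled drift, and leave the controlled diffusion aside \cite[Remark 4.2]{KSS}. For entropy-regularized problems with infinite horizon, Tran, Wang and Zhang \cite{TWZ} allow a small control in the diffusion, and Ma, Wang and Zhang \cite{MWZ} treat a scalar state. Miao \cite{Miao} proves Sobolev convergence of policy iteration for deterministic Bellman equations with controlled volatility on a bounded interval, with a rate for special models. Molla and Qiu \cite{MQ} obtain an exponential rate in mean square for random coefficients and an uncontrolled volatility.

The solvability of Peng's equation with controlled volatility was posed as an open problem in \cite{PengICM}. Qiu has developed weak solutions \cite{Qweak} and viscosity solutions \cite{Qvisc,Q26} for it. Stochastic Isaacs equations are studied in the viscosity sense by Qiu and Zhang \cite{QZ}, and with a Neumann condition by Buckdahn, Li and Li \cite{BLL}. We know of no earlier general theorem giving classical solutions of non-convex equations of this type, or uniform convergence of the gradient iteration with second derivatives when the volatility is controlled.

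Section 2 describes the problem and the iteration. Section 3 contains the main theorem and its proof. Section 4 treats deterministic data and Section 5 the game. Three standard tools are recalled in the Appendix.

\section{Problem description}

Let $W$ and $B$ be independent Brownian motions of dimensions $d$ and $1$. Let $\{\mathcal F_t\}$ and $\{\mathcal G_t\}$ be the augmented filtrations of $W$ and of $(W,B)$, and put $\ee_t=\ee[\,\cdot\,|\mathcal F_t]$. A \emph{random field} is a function of $(x,t,\omega)$ measurable with respect to the product of the Borel and the $\{\mathcal F_t\}$-progressive $\sigma$-fields. We omit $\omega$ from the notation.

Two players choose $\{\mathcal G_s\}$-progressive controls $\alpha$ and $\eta$ with values in compact metric spaces $A_1$ and $A_2$. The state solves
\begin{equation}\label{sde}
dX_s=b\,ds+\sigma\cdot dW_s+\bar\sigma\,dB_s,\qquad X_t=x>0,
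\end{equation}
and is stopped at $\tau:=T\wedge\inf\{s\ge t\,|\,X_s\le0\}$. The first player maximizes, and the second minimizes,
\begin{equation}\label{payoff}
\mathcal J(\alpha,\eta):=\ee_t\Bigl[\int_t^\tau\Lambda_s\,l\,ds+\Lambda_\tau\,\beta(X_\tau,\tau)\Bigr],\qquad \Lambda_s:=\exp\int_t^s h\,ds'.
\end{equation}
Here $b,\sigma,\bar\sigma,h,l$ are random fields depending on the actions and evaluated along $(X_s,s,\alpha_s,\eta_s)$. We write $\beta(0,s)=g_s$ for the exit reward and $\beta(x,T)=G(x)$ for the terminal reward.

The unknown of the dynamic programming equation is a pair of random fields $(u,\psi)$ with values in $\R\times\R^d$. Its \emph{jet} is
\[
\Xi:=(D_x^2u,\,D_x\psi,\,D_xu,\,\psi,\,u),
\]
and $\xi=(q,r,p,z,u)$ denotes the corresponding variable. The equation is
\begin{equation}\label{eq}
\begin{aligned}
-du(x,t)&=H(\Xi(x,t),x,t)\,dt-\psi(x,t)\cdot dW_t,\qquad (x,t)\in(0,+\infty)\times[0,T),\\
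u(0,t)&=g_t,\qquad u(x,T)=G(x),
\end{aligned}
\end{equation}
where, for the game,
\begin{equation}\label{Isaacs}
H=\max_{\alpha\in A_1}\min_{\eta\in A_2}L,\qquad
L(\xi,x,t,\alpha,\eta):=\tfrac12(|\sigma|^2+\bar\sigma^2)q+\sigma\cdot r+bp+hu+l.
\end{equation}
We return to \eqref{Isaacs} in Section 5. Until then $H(\xi,\cdot)$ is a general random field, and we use the following assumptions, each for all values of the variables.

\begin{itemize}
\item[{\bf A1)}] There are a constant $K\ge1$ and a compact set $E\subset\{(a,\sigma)\in\R\times\R^d\,|\,2a>|\sigma|^2\}$ such that $|H(0,x,t)|\le K$ and
\[
H(\xi,x,t)-H(\bar\xi,x,t)\le\max_{(a,\sigma)\in E}\bigl(a(q-\bar q)+\sigma\cdot(r-\bar r)\bigr)+K\bigl(|p-\bar p|+|z-\bar z|+|u-\bar u|\bigr).
\]
\item[{\bf A2)}] The function $G$ is $\mathcal F_T$-measurable, $|G|\le K$ and $|G(x)-G(\bar x)|\le K|x-\bar x|$. The process $g$ is $\{\mathcal F_t\}$-adapted, $g_T=G(0)$ and $dg_t=g'_t\,dt+g^\sharp_t\cdot dW_t$, with $|g'|\le K$ and $\ee\int_0^T|g^\sharp_t|^2dt<\infty$.
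\item[{\bf A3)}] $|H(\xi,x,t)-H(\xi,\bar x,t)|\le K(1+|\xi|)|x-\bar x|$.
\end{itemize}
The inequality $2a>|\sigma|^2$ is the superparabolicity condition. By {\bf A2)}, the process $g_t=\ee_t[G(0)-\int_t^Tg'_s\,ds]$ is bounded. Hence so are $\int_t^Tg^\sharp_s\cdot dW_s$ and $\ee_t\int_t^T|g_s^\sharp|^2ds$.

The data do not decay at infinity, so we use uniformly local norms. For $y\ge0$ put
\[
\rho_y(x):=e^{-|x-y|},\qquad |\varphi|_y^2:=\int_0^\infty|\varphi|^2\rho_y\,dx.
\]
Let $\HH^j$ be the space of functions whose derivatives up to order $j$ have finite norm $|\cdot|_0$. For a random field $f$ and $\gamma\ge0$ put
\[
\|f\|_\gamma^2:=\sup_{y,t}\,\esssup_\omega\,\ee_t\int_t^Te^{-\gamma(T-s)}|f(s)|_y^2\,ds,\qquad
[f]^2:=\sup_{y,t}\,\esssup_\omega|f(t)|_y^2 .
\]
The norms $\|\cdot\|_\gamma$ are all equivalent to $\|\cdot\|:=\|\cdot\|_0$, and by Fatou's lemma they define a Banach space $\XX$. If $f$ has continuous paths in $\HH^0$, then almost surely $|f(t)|_y\le[f]$ for all $(y,t)$. Let $\Sp$ be the space of pairs of random fields with
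\[
u\in L^2(\Omega;\mathcal C([0,T];\HH^1))\cap L^2(\Omega\times(0,T);\HH^2),\qquad\psi\in L^2(\Omega\times(0,T);\HH^1).
\]

\begin{defin}
A pair $(u,\psi)\in\Sp$ is a \emph{strong solution} of \eqref{eq} if $u(0,t)=g_t$, $\psi(0,t)=g_t^\sharp$, $u(\cdot,T)=G$, and the integrated equation holds in $\HH^0$. It is a \emph{classical solution} if in addition
\begin{enumerate}
\item[a)] almost surely $u$ is continuous on $[0,+\infty)\times[0,T]$ and $D_xu$ on $(0,+\infty)\times[0,T)$;
\item[b)] $u(\cdot,t)\in\mathcal C^2((0,+\infty))$ and $\psi(\cdot,t)\in\mathcal C^1((0,+\infty))$ for almost every $(t,\omega)$;
\item[c)] for every $x>0$ the integrated equation holds almost surely on $[0,T)$.
\end{enumerate}
\end{defin}

We now define the iteration. Fix $\kappa>0$ and put $F(\xi,x,t):=H(\xi,x,t)-\kappa q$. Start from $f_0:=-g'$. Given $f_n$, let $(u_n,\psi_n)$, with jet $\Xi_n$, be the strong solution of
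\begin{equation}\label{lin}
-du=(\kappa D_x^2u+f)\,dt-\psi\cdot dW_t,\qquad u(0,t)=g_t,\quad u(x,T)=G(x)
\end{equation}
with $f=f_n$, and put
\begin{equation}\label{iter}
f_{n+1}(x,t):=F(\Xi_n(x,t),x,t).
\end{equation}
Every step is thus a heat equation with the same constant volatility $\sqrt{2\kappa}$. When $F$ is deterministic and depends only on $(p,u,x,t)$, this is the gradient iteration of \cite{KSS,Z}. Its rate will be given by
\[
k_0:=\max_{(a,\sigma)\in E}\Bigl(\Bigl(1-\frac a\kappa\Bigr)^2+\frac{|\sigma|^2}{\kappa}\Bigr)^{1/2}.
\]
The expression under the root equals $1-(2a-|\sigma|^2)/\kappa+a^2/\kappa^2$. Therefore
\[
k_0<1\quad\Longleftrightarrow\quad\kappa>\kappa_*:=\max_{(a,\sigma)\in E}\frac{a^2}{2a-|\sigma|^2}.
\]

\section{Main result}

Put $\zeta(x,t):=(T-t)(1-e^{-x})$. The letters $C$ and $c$ denote positive constants depending only on $K,T,\kappa,k_0$ and the number $k$ below. In particular they do not depend on $n$ or $d$. Note that $a\le2\kappa$, $|\sigma|^2\le\kappa$ and $2a-|\sigma|^2\ge\kappa(1-k_0^2)$ on $E$ when $k_0<1$.

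\begin{thm}\label{main}
Assume A1) and A2). Let $\kappa>\kappa_*$ and $k\in(k_0,1)$.
\begin{enumerate}
\item[i)] Problem \eqref{eq} has exactly one strong solution $(u,\psi)$. It satisfies $|u|\le C$ and $\|\Xi\|\le C$, and
\[
\sup_{x\ge0,\;t\le T}|u_n-u|\le Ck^n\quad\text{a.s.},\qquad\|\Xi_n-\Xi\|\le Ck^n.
\]
\item[ii)] If A3) also holds, the solution is classical. Moreover, for all $y\ge0$ and $t\in[0,T]$, almost surely
\[
\sup_{x>0,\;s<T}\zeta\,|D_xu_n-D_xu|\le Ck^{n/2},\qquad
\ee_t\int_t^T\sup_{y<x<y+1}\zeta^2\,|\Xi_n-\Xi|^2\,ds\le Ck^n.
\]
\item[iii)] If $H$ does not depend on $z$, then $|D_xu|\le C$.
\end{enumerate}
\end{thm}

The proof follows four propositions. Choose $N\ge1$ with $k_0^2+3K^2/N\le k^2$ and put
\[
\gamma:=2N+1+2\kappa+N/\kappa,\qquad m_s:=e^{-\gamma(T-s)},
\]
\[
Q(\xi):=\bigl(\kappa^2q^2+\kappa|r|^2+N(p^2+|z|^2+u^2)\bigr)^{1/2}.
\]
Thus $Q$ is a Euclidean norm on jets. What matters in the first proposition is that the constant in front of $f$ equals one.

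\begin{prop}\label{linear}
Let $g=0$. Let $f\in L^2(\Omega\times(0,T);\HH^0)$ be a random field and let $G\in L^2(\Omega,\mathcal F_T;\HH^1)$ satisfy $G(0)=0$. Then \eqref{lin} has a unique strong solution, and for all $y$ and $t$
\begin{multline}\label{energy}
m_t\bigl(N|u(t)|_y^2+\kappa|D_xu(t)|_y^2\bigr)+\ee_t\int_t^Tm_s|Q(\Xi(s))|_y^2\,ds\\
\le\ee_t\int_t^Tm_s|f(s)|_y^2\,ds+\ee_t\bigl(N|G|_y^2+\kappa|D_xG|_y^2\bigr).
\end{multline}
In particular, if also $G=0$, then
\begin{equation}\label{zero}
\|Q(\Xi)\|_\gamma\le\|f\|_\gamma,\qquad[u]+[D_xu]\le C\|f\|_\gamma .
\end{equation}
\end{prop}

\begin{proof}
Let $(u,\psi)$ be a strong solution. Put $v=D_xu$ and $w=\kappa D_x^2u+f$. It\^o's formula \eqref{ito} with $\phi(v)=v^2$ gives
\begin{multline*}
m_t|v(t)|_y^2+\ee_t\int_t^Tm_s\bigl(\gamma|v|_y^2+|D_x\psi|_y^2\bigr)ds\\
=\ee_t|D_xG|_y^2-2\,\ee_t\int_t^Tm_s\int_0^\infty w\,(\rho_yD_x^2u+vD_x\rho_y)\,dx\,ds.
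\end{multline*}
We multiply by $\kappa$ and use $|D_x\rho_y|\le\rho_y$ together with
\[
-2\kappa wD_x^2u=f^2-w^2-\kappa^2(D_x^2u)^2,\qquad2\kappa|wv|\le\tfrac12w^2+2\kappa^2v^2 .
\]
Since $\kappa\gamma-2\kappa^2\ge N$, we obtain
\begin{multline}\label{energyv}
\kappa m_t|v(t)|_y^2+\ee_t\int_t^Tm_s\bigl(\kappa^2|D_x^2u|_y^2+\kappa|D_x\psi|_y^2+N|v|_y^2+\tfrac12|w|_y^2\bigr)ds\\
\le\kappa\,\ee_t|D_xG|_y^2+\ee_t\int_t^Tm_s|f|_y^2\,ds.
\end{multline}
Next we apply It\^o's formula in the Hilbert space $\HH^0$ to $Nm_s|u(s)|_y^2$. As $2N|uw|\le\frac12w^2+2N^2u^2$ and $\gamma\ge2N+1$,
\[
Nm_t|u(t)|_y^2+\ee_t\int_t^Tm_s\bigl(N|u|_y^2+N|\psi|_y^2-\tfrac12|w|_y^2\bigr)ds\le N\,\ee_t|G|_y^2 .
\]
Adding this to \eqref{energyv} proves \eqref{energy}, and with it uniqueness.

For existence, consider the subspace of $L^2(0,+\infty)$ of functions whose sine transform is supported in $[0,R]$. Its elements vanish at $0$ and have all derivatives in $L^2$, and $D_x^2$ acts on it as a bounded operator. For data with values in this subspace, \eqref{lin} is a backward equation with Lipschitz generator in a Hilbert space, so it has a solution in $\Sp$ (see \cite{HP}). As $R$ varies, such data are dense among the data of the proposition. The corresponding solutions converge in $\Sp$ by \eqref{energy} with $y=t=0$ and, for the supremum in time, by the Burkholder--Davis--Gundy inequality in the same two It\^o formulas. The limit is a strong solution.
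\end{proof}

Under {\bf A2)}, the pair $(u,\psi)$ solves \eqref{lin} if and only if $(u-g,\psi-g^\sharp)$ solves it with source $f+g'$, exit reward $0$ and terminal reward $G-G(0)$. So for $f\in\XX$ problem \eqref{lin} has a unique strong solution $(u^f,\psi^f)$, and its jet $\Xi^f$ satisfies
\begin{equation}\label{affine}
\|\Xi^f\|+[u^f]+[D_xu^f]\le C(1+\|f\|).
\end{equation}
We may therefore define $\mathcal Tf(x,t):=F(\Xi^f(x,t),x,t)$, so that $f_{n+1}=\mathcal Tf_n$.

\begin{prop}\label{contraction}
Under A1) and A2), $\mathcal T$ maps $\XX$ into $\XX$ and $\|\mathcal Tf-\mathcal T\bar f\|_\gamma\le k\|f-\bar f\|_\gamma$.
\end{prop}

\begin{proof}
For $(a,\sigma)\in E$ the Cauchy--Schwarz inequality gives
\[
|(a-\kappa)q+\sigma\cdot r|\le k_0(\kappa^2q^2+\kappa|r|^2)^{1/2}.
\]
We apply {\bf A1)} to the pairs $(\bar\xi+\xi,\bar\xi)$ and $(\bar\xi,\bar\xi+\xi)$, and then the Cauchy--Schwarz inequality once more. By the choice of $N$,
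\begin{equation}\label{point}
|F(\bar\xi+\xi,x,t)-F(\bar\xi,x,t)|\le k_0(\kappa^2q^2+\kappa|r|^2)^{1/2}+K(|p|+|z|+|u|)\le kQ(\xi).
\end{equation}
With $\bar\xi=0$ and \eqref{affine} this shows that $\mathcal Tf\in\XX$. The difference $\Xi^f-\Xi^{\bar f}$ is the jet of the solution with source $f-\bar f$ and zero boundary data, so \eqref{point} and \eqref{zero} give the contraction.
\end{proof}

Let $f_\infty$ be the fixed point of $\mathcal T$, and let $(u_\infty,\psi_\infty)=(u,\psi)$, with jet $\Xi_\infty=\Xi$, be the corresponding solution of \eqref{lin}. It is a strong solution of \eqref{eq}. By \eqref{zero} and \eqref{affine}, for $n\in\mathbb N\cup\{0,\infty\}$,
\begin{equation}\label{base}
\|\Xi_n-\Xi\|+[u_n-u]+[D_xu_n-D_xu]\le Ck^n,\qquad\|\Xi_n\|+[u_n]+[D_xu_n]\le C.
\end{equation}

The map $\mathcal T$ does not gain regularity. It does, however, preserve one derivative.

\begin{prop}\label{third}
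Assume A1)--A3), and let $n\in\mathbb N\cup\{0,\infty\}$. Then $\Xi_n(\cdot,t)\in H^1_{loc}(0,+\infty)$ for almost every $(t,\omega)$ and $\|\zeta D_x\Xi_n\|\le C$. Moreover, almost surely $|\zeta D_x^2u_n(t)|_y\le C$ for all $y\ge0$ and $t<T$.
\end{prop}

\begin{proof}
For $\eps\in(0,1]$ let $\delta_\eps\varphi(x):=(\varphi(x+\eps)-\varphi(x))/\eps$. Then $|\delta_\eps\varphi|_y\le2|D_x\varphi|_y$. Let $n$ be finite. Since $\zeta$ vanishes for $x=0$ and for $t=T$, the pair $(U,\Psi):=(\zeta\delta_\eps u_n,\zeta\delta_\eps\psi_n)$ is the strong solution of \eqref{lin} with zero boundary data and source $\zeta\delta_\eps f_n+R_1$, where
\[
R_1=-(D_t\zeta+\kappa D_x^2\zeta)\,\delta_\eps u_n-2\kappa D_x\zeta\,\delta_\eps D_xu_n .
\]
Its jet is $\zeta\delta_\eps\Xi_n+R_2$, where
\[
R_2=\bigl(2D_x\zeta\,\delta_\eps D_xu_n+D_x^2\zeta\,\delta_\eps u_n,\;D_x\zeta\,\delta_\eps\psi_n,\;D_x\zeta\,\delta_\eps u_n,\;0,\;0\bigr).
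\]
The derivatives of $\zeta$ are bounded, so $\|R_1\|+\|R_2\|\le C$ by \eqref{base}. Hence \eqref{zero} yields
\begin{equation}\label{quot}
\|Q(\zeta\delta_\eps\Xi_n)\|_\gamma\le\|\zeta\delta_\eps f_n\|_\gamma+C,\qquad
[\zeta\delta_\eps D_xu_n]\le C\bigl(1+\|\zeta\delta_\eps f_n\|_\gamma\bigr).
\end{equation}
On the other hand, \eqref{point} and {\bf A3)} give
\[
|\delta_\eps f_{n+1}|\le kQ(\delta_\eps\Xi_n)+K(1+|\Xi_n|).
\]
Therefore
\[
\|\zeta\delta_\eps f_{n+1}\|_\gamma\le k\|\zeta\delta_\eps f_n\|_\gamma+C.
\]
As $\delta_\eps f_0=0$ and $k<1$, the right-hand sides in \eqref{quot} are bounded uniformly in $n$ and $\eps$. Letting $n\to\infty$ for fixed $\eps$ extends the resulting bounds to $n=\infty$.

Finally, let $\eps=1/j\to0$. By Fatou's lemma $\liminf_j|\zeta\delta_{1/j}\Xi_n(t)|_0<\infty$ for almost every $(t,\omega)$. For such $(t,\omega)$ the weak derivative exists and $|\zeta D_x\Xi_n(t)|_y\le\liminf_j|\zeta\delta_{1/j}\Xi_n(t)|_y$. Fatou's lemma now gives the first assertion. The second follows in the same way, for all $t<T$ at once, because $D_xu_n$ has continuous paths in $\HH^0$.
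\end{proof}

The gradient bound comes from De Giorgi's truncation method, which was adapted to backward equations by Qiu and Tang \cite{QT}. In one variable the argument is short.

\begin{prop}\label{gradient}
Assume A1) and A2), and let $H$ be independent of $z$. Then $|D_xu|\le C$.
\end{prop}

\begin{proof}
Write $v=D_xu$, $q=D_xv$, $r=D_x\psi$ and $w=H(\Xi,x,t)+g'$, so that $-d(u-g)=w\,dt-(\psi-g^\sharp)\cdot dW_t$. By \eqref{base} and \eqref{sob}, $u$ is bounded. Use {\bf A1)} to compare $H(\Xi,x,t)$ with $H(0,x,t)$, from below if $q\ge0$ and from above if $q<0$. At each point we find $(a,\sigma)\in E$ such that
\[
2wq+|r|^2\ge(2a-|\sigma|^2)q^2+|q\sigma+r|^2-C(1+|v|)|q|\ge c(q^2+|r|^2)-C(1+v^2).
\]
Also $|w|\le C(1+|v|+|q|+|r|)$.

Let $\lambda\ge K$ and $v_\lambda:=(v-\lambda)^+$, so that $v_\lambda(T)=0$. We apply \eqref{ito} to $u-g$ with $\phi(v)=v_\lambda^2$ and with the weight $m'_s=e^{-\gamma'(T-s)}$. The term $2wv_\lambda D_x\rho_y$ is absorbed by Young's inequality, and we get
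\[
m'_t|v_\lambda(t)|_y^2+\ee_t\int_t^Tm'_s\bigl(\gamma'|v_\lambda|_y^2+c|D_xv_\lambda|_y^2\bigr)ds
\le C\,\ee_t\int_t^Tm'_s\int_{\{v>\lambda\}}(1+v^2)\rho_y\,dx\,ds,
\]
with constants independent of $\gamma'$ and $\lambda$. On $\{v>\lambda\}$ we have $1+v^2\le2v_\lambda^2+3\lambda^2$. Taking $\gamma'$ large, we conclude that
\[
Y(\lambda):=[v_\lambda]^2+\|D_xv_\lambda\|^2\le C\lambda^2\|\mathbf 1_{\{v>\lambda\}}\|^2 .
\]
For $K\le\mu<\lambda$ and $i=0,1,\dots$, inequality \eqref{sob} gives
\[
(\lambda-\mu)^6\int_i^{i+1}\mathbf 1_{\{v>\lambda\}}\,dx\le\int_i^{i+1}v_\mu^6\,dx\le C|v_\mu|_i^4\bigl(|v_\mu|_i^2+|D_xv_\mu|_i^2\bigr).
\]
We apply $\ee_t\int_t^T$ and sum over $i$ with the weights $\sup_{[i,i+1]}\rho_y$. This shows that
\[
Y(\lambda)\le C\lambda^2(\lambda-\mu)^{-6}Y(\mu)^3 .
\]
For $M\ge K$ and $\lambda_j=M(2-2^{-j})$ it follows that $Y(\lambda_{j+1})\le C_1M^{-4}64^jY(\lambda_j)^3$. By \eqref{base}, $Y(\lambda_0)\le C_2$ with $C_2$ independent of $M$. If $M^4\ge8C_1C_2^2$, induction gives $Y(\lambda_j)\le8^{-j}C_2$. Hence $v\le2M$. The same argument applies to $-v$.
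\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
i) Existence and the estimates follow from \eqref{base} and \eqref{sob}. Suppose that two strong solutions have jets $\Xi$ and $\bar\Xi$. Their difference solves \eqref{lin} with zero boundary data and source $F(\Xi,\cdot)-F(\bar\Xi,\cdot)$. By \eqref{energy} with $y=t=0$ and by \eqref{point}, the finite number $\ee\int_0^Tm_s|Q(\Xi-\bar\Xi)|_0^2\,ds$ is at most $k^2$ times itself. So it is zero.

ii) Let $I\subset(0,+\infty)$ be a compact interval and $T'<T$. By Proposition \ref{third}, $\Xi\in L^2(\Omega\times(0,T');H^1(I))$, which gives b). By {\bf A1)} and {\bf A3)}, the field $H(\Xi,x,t)$ belongs to the same space. Both integrals in the equation therefore exist in $H^1(I)$ and commute with evaluation at a point, which gives c). The paths of $u$ are continuous in $\HH^1$, so $u$ is jointly continuous. On $[0,T']$ the paths of $D_xu$ are continuous in $L^2(I)$ and bounded in $H^1(I)$. By \eqref{interp} they are continuous in $\mathcal C(I)$, and a) follows.

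For the two estimates, apply \eqref{sob} to $\zeta(D_xu_n-D_xu)$ and to $\zeta(\Xi_n-\Xi)$. By \eqref{base} these fields are at most $Ck^n$ in the norms $[\,\cdot\,]$ and $\|\cdot\|$ respectively. By Proposition \ref{third} their derivatives in $x$ are at most $C$ in the same norms.

iii) This is Proposition \ref{gradient}.
\end{proof}

\begin{rem}
The strict inequality $2a>|\sigma|^2$ cannot be dropped, even if $a>0$. Let $d=1$ and $H=\frac12q+r$, and let $\varphi$ be a periodic $\mathcal C^{1,1}$ function with $\varphi''(x)=\operatorname{sign}\sin x$. Then $u=\varphi(x-W_t)$, $\psi=-\varphi'(x-W_t)$ is a strong solution whose boundary data satisfy {\bf A2)}. But $u(\cdot,t)$ is never of class $\mathcal C^2$.
\end{rem}

\section{Uniform convergence of derivatives for deterministic data}

If the data are deterministic, so are the iterates, and $\psi_n=\psi=0$. We drop the variables $r$ and $z$. Equation \eqref{eq} becomes
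\begin{equation}\label{pde}
D_tu+H(D_x^2u,D_xu,u,x,t)=0,\qquad u(0,t)=g_t,\quad u(x,T)=G(x).
\end{equation}
We can now take difference quotients in time. Unlike those in space, they preserve the condition at $x=0$. The idea of estimating $D_tu$ first and recovering $D_x^2u$ from the equation is classical (cf.\ \cite{Kruzhkov,NS}). Here it has to be carried out along the whole sequence.

\begin{itemize}
\item[{\bf A4)}] The functions $H$, $G$ and $g$ are deterministic, $|g'_t-g'_{\bar t}|\le K|t-\bar t|$, and
\[
|H(\xi,x,t)-H(\xi,x,\bar t)|\le K(1+|\xi|)|t-\bar t|.
\]
\end{itemize}

\begin{thm}\label{det}
Assume A1)--A4). Let $\kappa>\kappa_*$ and $k\in(k_0,1)$. Then $u_n$ and $u$ belong to $\mathcal C^{2,1}([0,+\infty)\times[0,T))\cap\mathcal C([0,+\infty)\times[0,T])$, and $u$ solves \eqref{pde} and is bounded together with $D_xu$. At every point of $[0,+\infty)\times[0,T)$,
\begin{gather*}
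|u_n-u|\le Ck^n,\qquad|D_xu_n-D_xu|\le Ck^{3n/4},\\
|D_x^2u_n-D_x^2u|+|D_tu_n-D_tu|\le\frac{Ck^{n/4}}{\sqrt{T-t}}.
\end{gather*}
\end{thm}

\begin{proof}
Replace $u_n$ by $u_n-g$, $f_n$ by $f_n+g'$, and $H$ by $H(q,p,u+g_t,x,t)+g'_t$. This preserves the iteration and, with a larger $K$, the assumptions. So we may assume that $g=0$ and $f_0=0$. Then $u_0$ is the heat flow of the odd extension of $G$. It is smooth for $t<T$, and
\begin{equation}\label{heat}
|u_0|+|D_xu_0|+\sqrt{T-t}\,|D_x^2u_0|\le C.
\end{equation}

{\bf Step I} (Rescaling). Fix $\lambda\in(0,\sqrt T]$. For $x\ge0$ and $t\in[0,1]$ put
\[
\hat u_n(x,t):=\lambda^{-1}u_n(\lambda x,T-\lambda^2(1-t)),\qquad\hat f_n(x,t):=\lambda f_n(\lambda x,T-\lambda^2(1-t)).
\]
Then $D_t\hat u_n+\kappa D_x^2\hat u_n+\hat f_n=0$ and $\hat f_{n+1}=\hat F(\hat\Xi_n,x,t)$, where $\hat\Xi_n$ is the jet of $\hat u_n$ and
\[
\hat F(q,p,u,x,t):=\lambda F\bigl(q/\lambda,\,p,\,\lambda u,\,\lambda x,\,T-\lambda^2(1-t)\bigr).
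\]
The function $\hat F$ satisfies the first inequality in \eqref{point} with $K(1+T)$ in place of $K$. We choose $N$ and $\gamma$ for this constant, and take all norms with horizon $1$. No constant below depends on $\lambda$.

The terminal value of $\hat u_0$ has the same Lipschitz constant as $G$, so \eqref{energyv} gives $\|D_x^2\hat u_0\|\le C$. By \eqref{heat},
\begin{equation}\label{f1}
|\hat f_1|\le C(1+|D_x^2\hat u_0|),
\end{equation}
and hence $\|\hat f_1-\hat f_0\|\le C$. The function $d_n:=\hat u_{n+1}-\hat u_n$ has zero boundary data and source $\hat f_{n+1}-\hat f_n$. By \eqref{zero} and \eqref{point}, $\|\hat f_{n+1}-\hat f_n\|\le Ck^n$ and
\begin{equation}\label{low}
\|D_td_n\|+\|D_x^2d_n\|+[D_xd_n]+[d_n]\le Ck^n .
\end{equation}
Summing over $n$, and using Theorem \ref{main} i) for the last term, we get
\begin{equation}\label{sum}
\|D_t\hat u_n\|+\|D_x^2\hat u_n\|+\|D_x\hat u_n\|+\lambda\sup|\hat u_n|\le C.
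\end{equation}

{\bf Step II} (Difference quotients in time). Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac34,1]$. For $0<\eps<\frac14$ let $\partial_\eps\varphi(t):=(\varphi(t+\eps)-\varphi(t))/\eps$. The function $U:=\chi\partial_\eps\hat u_n$ solves \eqref{lin} with zero boundary data and source $\chi\partial_\eps\hat f_n-\chi'\partial_\eps\hat u_n$. Its jet is $\chi\partial_\eps\hat\Xi_n$. By \eqref{point}, {\bf A4)} and the bound on $\lambda\hat u_n$,
\[
|\chi\partial_\eps\hat f_{n+1}|\le kQ(\chi\partial_\eps\hat\Xi_n)+C(1+|D_x^2\hat u_n|+|D_x\hat u_n|).
\]
So \eqref{zero} and \eqref{sum} give
\[
\|\chi\partial_\eps\hat f_{n+1}\|_\gamma\le k\|\chi\partial_\eps\hat f_n\|_\gamma+C.
\]
These norms are therefore bounded uniformly in $n$ and $\eps$. By \eqref{zero} and the equation for $U$, so is $\|D_tU\|+\|D_x^2U\|+[U]+[D_xU]$. Let $y\ge0$, $I=(y,y+1)$ and $R=I\times(0,\frac12)$. Letting $\eps\to0$, we obtain
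\begin{equation}\label{high}
\|D_t^2\hat u_n\|_{L^2(R)}+\|D_tD_x^2\hat u_n\|_{L^2(R)}+\esssup_{t<1/2}\|D_t\hat u_n(t)\|_{H^1(I)}\le C.
\end{equation}

{\bf Step III} (Interpolation). Apply \eqref{interp} in the variable $t$ to functions with values in $L^2(I)$. By \eqref{low} and \eqref{high}, both $D_td_n$ and $D_x^2d_n$ belong to $\mathcal C([0,\frac12];L^2(I))$, with norm at most $Ck^{n/2}$. Now apply \eqref{interp} in the variable $x$ to $d_n$, $D_xd_n$ and $D_td_n$, using \eqref{low} and \eqref{high} again. These three functions are continuous on the strip $S:=[0,+\infty)\times[0,\frac12]$, and there
\begin{equation}\label{supb}
|d_n|\le Ck^n,\qquad|D_xd_n|\le Ck^{3n/4},\qquad|D_td_n|\le Ck^{n/4}.
\end{equation}

{\bf Step IV} (Second derivatives). We have $\kappa D_x^2\hat u_n=-D_t\hat u_n-\hat f_n$, and $\hat F$ is continuous. By induction, $\hat f_n$ and $D_x^2\hat u_n$ are continuous on $S$. Put $M_n:=\sup_S|\hat f_{n+1}-\hat f_n|$. Then $M_0\le C$ by \eqref{heat} and \eqref{f1}. By \eqref{supb},
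\[
\kappa|D_x^2d_n|\le M_n+Ck^{n/4}\quad\text{on }S,
\]
and the first inequality in \eqref{point} gives $M_{n+1}\le k_0M_n+Ck^{n/4}$. Since $k_0<k^{1/4}$, it follows that $M_n\le Ck^{n/4}$, and so $|D_x^2d_n|\le Ck^{n/4}$ on $S$.

Thus $\hat u_n$ converges uniformly on $S$ together with $D_x\hat u_n$, $D_x^2\hat u_n$ and $D_t\hat u_n$. In the original time, $S$ corresponds to $[T-\lambda^2,T-\lambda^2/2]$, and the relative interiors of these intervals cover $[0,T)$. This gives the regularity, and \eqref{pde} holds pointwise. To obtain the estimates for the derivatives at time $t$, take $\lambda=\sqrt{T-t}$ and sum the bounds for $d_j$ over $j\ge n$. The remaining assertions are contained in Theorem \ref{main}.
\end{proof}

\begin{rem}\label{sharp}
For deterministic equations with $a_-\le\partial H/\partial q\le a_+$, $a_->0$, one takes $E=[a_-,a_+]\times\{0\}$. Then $\kappa_*=a_+/2$ and $k_0=\max_\pm|1-a_\pm/\kappa|$. The best choice $\kappa=(a_-+a_+)/2$ gives $k_0=(a_+-a_-)/(a_++a_-)$.

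Both $k_0$ and $\kappa_*$ are sharp in this class. Take $H=aq$ with $a=a_\pm$, $g=0$ and $G(x)=\sum_{j\ge0}4^{-j}\sin(2^jx)$. For $\nu=2^j$ and $s=T-t$, the coefficient of $\sin\nu x$ in $u_n-u_{n-1}$ is
\[
\nu^{-2}\,\frac{((\kappa-a)\nu^2s)^n}{n!}\,e^{-\kappa\nu^2s}.
\]
For $n\ge\kappa T$ choose $j$ with $n\le\kappa T\nu^2\le4n$, and let $s=n/(\kappa\nu^2)$. Stirling's formula gives
\[
\sup|u_n-u_{n-1}|\ge c\,n^{-3/2}\,|1-a/\kappa|^n .
\]
So the bound $|u_n-u|\le Ck^n$ can fail for every $k<k_0$, and the iteration can diverge for every $\kappa<\kappa_*$.
\end{rem}

\section{The value of the game and nearly optimal feedback}

We return to \eqref{sde}, \eqref{payoff} and \eqref{Isaacs}, under the following assumptions.
\begin{itemize}
\item[{\bf B1)}] The random fields $b,\sigma,\bar\sigma,h,l$ are defined for $x\in\R$, bounded by $K$, $K$-Lipschitz in $x$ and continuous in $(\alpha,\eta)$. Moreover $\bar\sigma\ge1/K$.
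\item[{\bf B2)}] The rewards $G$ and $g$ satisfy {\bf A2)}.
\end{itemize}
We have $\max\min L-\max\min\bar L\le\max_{\alpha,\eta}(L-\bar L)$. So $H$ satisfies {\bf A1)} with
\[
E=\bigl\{\bigl(\tfrac12(|\sigma|^2+\bar\sigma^2),\sigma\bigr)\,\big|\,|\sigma|\le K,\ 1/K\le\bar\sigma\le K\bigr\},
\]
and {\bf A3)} with a larger constant. It does not depend on $z$. All of Theorem \ref{main} therefore applies.

Fix $x>0$ and $t<T$. We use sampled feedback in the spirit of Krasovskii and Subbotin \cite{KS}. For a partition $\pi=\{t=t_0<\dots<t_j=T\}$ of mesh $|\pi|$, put $\pi(s):=t_i$ for $s\in[t_i,t_{i+1})$. A strategy of the first player is a partition $\pi$ and an $A_1$-valued random field $\hat\alpha$. A strategy of the second player is a partition $\pi'$ and an $A_2$-valued random field $\hat\eta$ which may also depend, jointly measurably, on the current action $\alpha$. They prescribe
\[
\alpha_s=\hat\alpha(X_{\pi(s)},s),\qquad\eta_s=\hat\eta(X_{\pi'(s)},s,\alpha_s).
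\]
Against any control or strategy of the opponent, \eqref{sde} has a unique strong solution, constructed from one sampling time to the next. Define
\[
V^-:=\esssup_{(\pi,\hat\alpha)}\,\essinf_\eta\,\mathcal J,\qquad V^+:=\essinf_{(\pi',\hat\eta)}\,\esssup_\alpha\,\mathcal J .
\]
Playing two strategies against each other shows that $V^-\le V^+$.

Let $\hat\alpha_n(y,s)$ maximize $\min_\eta L(\Xi_n(y,s),y,s,\cdot,\eta)$, and let $\hat\eta_n(y,s,\alpha)$ minimize $L(\Xi_n(y,s),y,s,\alpha,\cdot)$. We use the version of $\Xi_n$ which is continuous in $y>0$ for almost every $(s,\omega)$, and fixed actions for $y\le0$. Measurable choices exist by the measurable maximum theorem \cite[Theorem 18.19]{AB}.

\begin{thm}\label{game}
Assume B1) and B2). Let $\kappa>\kappa_*$ and $k\in(k_0,1)$. Then $V^-=V^+=u(x,t)$ almost surely. Moreover, for every $n$ and $\pi$,
\begin{align*}
\mathcal J&\ge u(x,t)-C(k^n+|\pi|^{1/52})&&\text{if $(\pi,\hat\alpha_n)$ is played against any control $\eta$,}\\
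\mathcal J&\le u(x,t)+C(k^n+|\pi|^{1/52})&&\text{if $(\pi,\hat\eta_n)$ is played against any control $\alpha$.}
\end{align*}
The constant $C$ does not depend on $(x,t)$.
\end{thm}

We have not tried to optimize the exponent of $|\pi|$. The proof uses an estimate of Krylov's type \cite{Krylov} in which the test function may be random. We obtain it by the usual device of computing a second moment with two conditionally independent copies.

\begin{prop}\label{occupation}
Assume B1). For all controls, all $\{\mathcal G_s\}$-stopping times $t\le\theta\le\theta'\le\tau$ and every random field $f$,
\[
\ee_t\int_\theta^{\theta'}|f(X_s,s)|\,ds\le C\Bigl(\ee_t\int_t^T|f(s)|_x^2\,ds\Bigr)^{1/2}\bigl(\ee_t(\theta'-\theta)\bigr)^{1/4}.
\]
\end{prop}

\begin{proof}
The controls, $X$, $\theta$ and $\theta'$ are functionals of $(W,B)$. Add an independent copy $\tilde B$ of $B$, and mark with a tilde the same functionals of $(W,\tilde B)$. Given $\mathcal F_T$, the two families are independent and have the same law. The process $Z:=X-\tilde X$ is an It\^o process with bounded coefficients, and $d\langle Z\rangle_s\ge2K^{-2}ds$ because $B$ and $\tilde B$ are independent.

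For $\eps\in(0,1)$ let $I_\eps:=\eps^{-1}\int_\theta^{\theta'}\mathbf 1_{\{|Z_s|<2\eps\}}ds$. Choose $\phi\in\mathcal C^2(\R)$ with $\phi''\ge\eps^{-1}\mathbf 1_{(-2\eps,2\eps)}$ and $|\phi'|\le3$. It\^o's formula gives
\[
K^{-2}I_\eps\le\phi(Z_{\theta'})-\phi(Z_\theta)-\int_\theta^{\theta'}\phi'(Z_s)\,dZ_s,
\]
and so $\ee_tI_\eps^2\le C\,\ee_t(\theta'-\theta)$.

Let $\mu_s(dy):=P(X_s\in dy,\ \theta\le s<\theta'\,|\,\mathcal F_T)$, a measure on $(0,+\infty)$, and let $\mu_s^\eps(y):=\mu_s((y-\eps,y+\eps))/(2\eps)$. By conditional independence,
\[
\int_0^\infty\frac{\mu_s^\eps(y)^2}{\rho_x(y)}\,dy\le\frac C\eps\,\ee\bigl[e^{|X_s-x|}\mathbf 1_{\{\theta\le s<\theta'\}}\mathbf 1_{\{|Z_s|<2\eps\}}\,\big|\,\mathcal F_T\bigr].
\]
The coefficients are bounded, so $\ee_t\sup_se^{2|X_s-x|}\le C$. Hence
\[
\ee_t\int_t^T\!\!\int_0^\infty\frac{(\mu_s^\eps)^2}{\rho_x}\,dy\,ds\le C(\ee_tI_\eps^2)^{1/2}\le C\bigl(\ee_t(\theta'-\theta)\bigr)^{1/2}.
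\]
By Fatou's lemma and weak compactness in $L^2$, the measure $\mu_s$ has a density for almost every $(s,\omega)$, and this density obeys the same bound. Since $f$ is $\mathcal F_T$-measurable, the left-hand side of the assertion equals $\ee_t\int_t^T\int|f|\,d\mu_s\,ds$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{game}]
{\bf Step I} (A formula for the payoff). We claim that for all controls
\begin{equation}\label{verif}
\mathcal J(\alpha,\eta)-u(x,t)=\ee_t\int_t^\tau\Lambda_s\Delta_s\,ds,
\end{equation}
where $\Delta_s:=L(\Xi(X_s,s),X_s,s,\alpha_s,\eta_s)-H(\Xi(X_s,s),X_s,s)$.

Extend $u-g$, $\psi-g^\sharp$ and $H(\Xi,\cdot)+g'$ to odd functions on $\R$. The first two vanish at $0$, so their extensions are locally in $H^2$ and $H^1$. Mollify the three fields in space and undo the shifts by $g,g^\sharp,g'$. This gives fields $u^\eps,\psi^\eps,H^\eps$, smooth in space, with $-du^\eps=H^\eps dt-\psi^\eps\cdot dW_t$ at every point. By the It\^o--Wentzell formula \eqref{IW}, the drift of $\Lambda_su^\eps(X_s,s)+\int_t^s\Lambda\,l\,ds'$ is
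\[
\Lambda_s\bigl(L(\Xi^\eps(X_s,s),X_s,s,\alpha_s,\eta_s)-H^\eps(X_s,s)\bigr),
\]
where $\Xi^\eps$ is the jet of $(u^\eps,\psi^\eps)$. The field $D_xu^\eps$ is bounded, and $|\psi^\eps(y,s)-g_s^\sharp|\le C_\eps e^{|y|/2}|\psi(s)-g^\sharp_s|_0$. So the stochastic integrals are martingales by the Burkholder--Davis--Gundy inequality. We stop at $\tau$, apply $\ee_t$ and let $\eps\to0$. Then $u^\eps\to u$ uniformly on the half-line, and $(\Xi^\eps,H^\eps)\to(\Xi,H(\Xi,\cdot))$ in $L^2(\Omega\times(0,T);\HH^0)$. Proposition \ref{occupation} allows us to pass to the limit in the drift. As $u(X_\tau,\tau)=\beta(X_\tau,\tau)$, this proves \eqref{verif}.

{\bf Step II} (The expected exit time). Let $\phi(y):=1-e^{-\nu y}$ with $\nu=2K^2(K+1)$. The drift of $\phi(X_s)$ is at most $-\nu(1-\phi(X_s))$. In particular $\phi(X_{s\wedge\tau})$ is a nonnegative supermartingale. For a stopping time $\theta\in[t,\tau]$ we get
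\begin{equation}\label{exit}
\ee[\tau-\theta\,|\,\mathcal G_\theta]\le\nu^{-1}\phi(X_\theta)+\ee\Bigl[\int_\theta^\tau\phi(X_s)\,ds\,\Big|\,\mathcal G_\theta\Bigr]\le(1+\nu T)X_\theta .
\end{equation}

{\bf Step III} (The error of the feedback). Let $(\pi,\hat\alpha_n)$ be played against a control $\eta$, and put $\eps:=|\pi|^{1/13}$. Since $\mathcal J$ and $u$ are bounded, we may assume that $\eps\le1$. Define
\[
\theta:=\inf\bigl\{s\ge t\,\big|\,X_s\le2\eps\ \text{ or }\ s\ge T-\eps\ \text{ or }\ |X_s-X_{\pi(s)}|\ge\eps^3\bigr\}\le\tau .
\]
By the fourth moment bound for the increments of $X$, the conditional probability that the last alternative ever occurs is at most $C\eps^{-12}\sum_i(t_{i+1}-t_i)^2\le C\eps$. Together with \eqref{exit} this gives $\ee_t(\tau-\theta)\le C\eps$. As $|\Delta_s|\le C(1+|\Xi(X_s,s)|)$, Proposition \ref{occupation} yields
\begin{equation}\label{tail}
\ee_t\int_\theta^\tau|\Delta_s|\,ds\le C\eps^{1/4}.
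\end{equation}

For almost every $(s,\omega)$ and all actions, the function
\[
y\mapsto L(\Xi_n(y,s),y,s,\alpha,\eta)-H(\Xi_n(y,s),y,s)
\]
is locally absolutely continuous on $(0,+\infty)$, with derivative bounded by $\Gamma:=C(1+|\Xi_n|+|D_x\Xi_n|)$. For $s<\theta$ and $(\alpha,\eta)=(\alpha_s,\eta_s)$ it is nonnegative at $y=X_{\pi(s)}$, by the choice of $\hat\alpha_n$. Therefore, for $s<\theta$,
\[
\Delta_s\ge-C|\Xi-\Xi_n|(X_s,s)-\Gamma_\eps(X_s,s),\qquad
\Gamma_\eps(y,s):=\mathbf 1_{\{y>2\eps,\;s<T-\eps\}}\int_{y-\eps^3}^{y+\eps^3}\Gamma(y',s)\,dy'.
\]
On the domain of integration $\zeta\ge\eps^2/2$, so Proposition \ref{third} gives $\|\Gamma_\eps\|\le C\eps^3\eps^{-2}=C\eps$. By Proposition \ref{occupation} and Theorem \ref{main} i),
\[
\ee_t\int_t^\theta\Lambda_s\Delta_s\,ds\ge-C(k^n+\eps).
\]
With \eqref{verif} and \eqref{tail} this proves the first inequality of the theorem.

If $(\pi,\hat\eta_n)$ is played against a control $\alpha$, the same function is nonpositive at $y=X_{\pi(s)}$, and the second inequality follows in the same way. Letting $n\to\infty$ and $|\pi|\to0$, we obtain $V^+\le u(x,t)\le V^-$.
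\end{proof}

\begin{rem}
If $A_2$ is a single point, Theorem \ref{game} identifies $u$ with the value of the control problem over all progressive controls. If the Isaacs condition $\max\min L=\min\max L$ holds, one may take for $\hat\eta_n$ a minimizer of $\max_\alpha L$. The proof is unchanged, and then neither player needs to see the action of the other.
\end{rem}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Interpolation}
Let $I$ be a bounded interval and let $\varphi\in H^1(I)$ take values in a Hilbert space. Then $\varphi$ is continuous on $\bar I$, and integrating the derivative of $|\varphi|^2$ gives
\begin{equation}\label{interp}
\sup_I|\varphi|^2\le|I|^{-1}\|\varphi\|_{L^2(I)}^2+2\|\varphi\|_{L^2(I)}\|\varphi'\|_{L^2(I)}.
\end{equation}
In particular, for $\varphi\in\HH^1$ and $y\ge0$,
\begin{equation}\label{sob}
\sup_{[y,y+1]}|\varphi|^2\le6\,|\varphi|_y\bigl(|\varphi|_y+|D_x\varphi|_y\bigr).
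\end{equation}

\subsection*{It\^o's formula for the gradient}
Let $(u,\psi)\in\Sp$ vanish at $x=0$ and satisfy $-du=w\,dt-\psi\cdot dW_t$, with $w\in L^2(\Omega\times(0,T);\HH^0)$. Put $v=D_xu$ and $m_s=e^{-\gamma(T-s)}$ with any $\gamma\ge0$. If $\phi(v)=v^2$ or $\phi(v)=((\pm v-\lambda)^+)^2$, then
\begin{multline}\label{ito}
m_t\int_0^\infty\phi(v(t))\rho_y\,dx+\ee_t\int_t^Tm_s\int_0^\infty\bigl(\gamma\phi(v)+\tfrac12\phi''(v)|D_x\psi|^2\bigr)\rho_y\,dx\,ds\\
=\ee_t\int_0^\infty\phi(v(T))\rho_y\,dx-\ee_t\int_t^Tm_s\int_0^\infty w\,D_x\bigl(\rho_y\phi'(v)\bigr)\,dx\,ds.
\end{multline}
In the second case $\phi''(v)$ means $2\cdot\mathbf 1_{\{\pm v>\lambda\}}$. This is a weighted form of the standard It\^o formula for stochastic PDEs \cite{KrylovIto}. To verify it, extend $u,\psi,w$ oddly, so that $-dv=D_xw\,dt-D_x\psi\cdot dW_t$ on $\R$ in the sense of distributions. Mollify in $x$ and apply the scalar It\^o formula to a function $\phi\in\mathcal C^2$ with bounded $\phi''$. Integrate against $\rho_y(|x|)$, integrate by parts, and remove the mollification. The stochastic integral is a martingale because $(u,\psi)\in\Sp$. Finally, approximate the given $\phi''$ pointwise and boundedly by continuous functions.

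\subsection*{The It\^o--Wentzell formula}
Suppose that $-du(x,s)=w(x,s)\,ds-\psi(x,s)\cdot dW_s$ for every $x$. Suppose also that the fields are smooth in $x$, and that on compact sets the $\mathcal C^3$ norms of $w$ and $\psi$ are square integrable in $(s,\omega)$. Then for a solution $X$ of \eqref{sde}, by \cite[Theorem 3.3.1]{Kunita},
\begin{multline}\label{IW}
d\,u(X_s,s)=\bigl(\tfrac12(|\sigma|^2+\bar\sigma^2)D_x^2u+\sigma\cdot D_x\psi+bD_xu-w\bigr)ds\\
+(\psi+\sigma D_xu)\cdot dW_s+\bar\sigma D_xu\,dB_s,
\end{multline}
with all fields evaluated at $(X_s,s)$.

\end{document}
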